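# Sharp evaluation bounds for fixed point and variational inequality problems with an asymptotically nonexpansive constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S:\mathbb R^d\to\mathbb R^d$ be asymptotically nonexpansive with a given nonincreasing null sequence $\{\theta_n\}$, and let $S$ have a fixed point in the unit ball. We study the worst-case number of evaluations that a deterministic method needs to find $x$ with $\|x-Sx\|\le\varepsilon$. If $\theta_n$ lies between two negative powers of $n$, this number has exact order $\log^d(1/\varepsilon)$ in each fixed dimension $d$. In particular, summability of $\{\theta_n\}$ does not allow a uniform linear rate, even in the plane. We also prove that a bound polynomial in $d$ and $\log(1/\varepsilon)$ exists if and only if $\theta_n\le\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$. The same criterion holds for approximate common solutions with a pseudomonotone Lipschitz variational inequality, a general system of variational inequalities and finitely many nonexpansive mappings, provided a common solution lies in the unit ball.

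*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J25; 65Y20.

*Keywords.* asymptotically nonexpansive mapping, evaluation complexity, general system of variational inequalities, common fixed point problem.

## 1. Introduction

Let $H$ be a real Hilbert space and $P_C$ the metric projection onto a nonempty closed convex set $C\subset H$. Following Goebel and Kirk [9], we call $S:H\to H$ asymptotically nonexpansive with sequence $\theta_n\to0$ if
$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|,\qquad \forall x,y\in H,\ n\ge1. \tag{1}$$

For $A:H\to H$, the variational inequality problem (VIP) asks for $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Its solution set is $\mathrm{VI}(C,A)$. For $B_1,B_2:H\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $u,v\in C$ with
$$\langle\mu_1B_1v+u-v,x-u\rangle\ge0,\qquad\langle\mu_2B_2u+v-u,x-v\rangle\ge0,\qquad\forall x\in C.$$

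**Lemma 1.1** ([3]). *A pair $(u,v)$ solves the GSVI if and only if $v=P_C(I-\mu_2B_2)u$ and $u$ is a fixed point of $G:=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$.*

Schu [18] approximated fixed points of $S$ by the iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nS^nx_n$, under a summability condition on $\{\theta_n\}$. Many later schemes share this use of $S^n$. Ceng and Yin [4] combined it with inertial, viscosity and subgradient extragradient steps to solve a hierarchical variational inequality over
$$\Omega=\mathrm{Fix}(S)\cap\bigcap_{l=1}^r\mathrm{Fix}(S_l)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A),$$
where the $S_l$ are nonexpansive. They require $\theta_n/\beta_n\to0$ for their viscosity parameters $\beta_n$. Such theorems suggest that $S$ can be treated like a nonexpansive mapping once $\theta_n$ decays moderately fast. They do not say what the constraint $x=Sx$ costs.

The cost is known for neighbouring classes. For nonexpansive mappings in $\mathbb R^d$, residual $\varepsilon$ is reached with $O(d\log(1/\varepsilon))$ evaluations [13]. For general Lipschitz self-mappings of a cube, at least order $\varepsilon^{-(d-2)}$ evaluations are needed [12]. Recent dimension-free results for Lipschitz and mildly expansive mappings are in [1, 5]. For (1), Kohlenbach and Leuştean [16] give effective bounds for the Mann iteration when $\sum\theta_n<\infty$. One can also apply cutting planes to a power $S^n$ with $\theta_n\approx\varepsilon^2$, but for $\theta_n=n^{-s}$ each cut then costs about $\varepsilon^{-2/s}$ evaluations. We know of no earlier polylogarithmic upper bound in that case, nor of a lower bound that separates (1) from nonexpansiveness.

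We prove two results for deterministic methods in $\mathbb R^d$, assuming that $\{\theta_n\}$ is nonincreasing and that a solution lies in the unit ball.

* If $n^{-s'}\le\theta_n\le n^{-s}$ for some $s,s'>0$ and all large $n$, then the fixed point problem for $S$ needs exactly order $\log^d(1/\varepsilon)$ evaluations for each fixed $d$ (Theorem 3.8).
* The fixed point problem, and likewise the problem of finding an approximate point of $\Omega$, can be solved with polynomially many evaluations in $d$ and $\log(1/\varepsilon)$ exactly when $\theta_n\le\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$ (Theorem 3.9).

The first upper bound rests on an almost monotonicity property of $I-S^n$ for a single power $n$ that does not depend on $\varepsilon$. The lower bounds rest on an embedding of hierarchical systems of contractions into mappings whose high powers are all nonexpansive.

Several ingredients are borrowed. The metric $\sup_n\|S^nx-S^ny\|$ is classical [10], and summing rotations over scales goes back to John [14]. Recursive bisection on slices was used for maximum-norm problems in [8, 19], and a nested lower bound for Tarski fixed points in the plane appears in [6]. Resisting oracles are due to Nemirovsky and Yudin [17], and thresholded chains are used in [21]. The cuts in Theorem 3.9 are those of [13, 15, 20].

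Section 2 fixes the model and recalls standard tools. Section 3 contains the algorithm, the hard instances and the two theorems. Section 4 applies them to particular sequences.

## 2. Preliminaries

From now on $H=\mathbb R^d$, $0<\varepsilon\le1/8$, and $\theta=\{\theta_n\}\subset[0,\infty)$ is nonincreasing with limit zero. We write $[t]_a^b=\min\{b,\max\{a,t\}\}$. The data satisfy the following conditions.

(o1) $S$ satisfies (1), and $S_1,\dots,S_r$ are nonexpansive.

(o2) $\langle B_ix-B_iy,x-y\rangle\ge\alpha_i\|B_ix-B_iy\|^2$ and $0<\mu_i<2\alpha_i$ for $i=1,2$. Hence $G$ is nonexpansive [4, Lemma 2.7].

(o3) $A$ is $L$-Lipschitz and pseudomonotone, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(o4) $\Omega$ meets the closed unit ball.

A *deterministic method* knows $d,\theta,\varepsilon$ and $L$. It chooses each evaluation point, and its output, as an arbitrary function of the earlier answers. Only evaluations are counted.

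Let $Q_\theta(d,\varepsilon)$ be the least number of evaluations of $S$ that suffices to output $x$ with $\|x-Sx\|\le\varepsilon$, for every $S$ satisfying (1) with a fixed point in the closed unit ball.

Let $Q^*_\theta(d,\varepsilon)$ be the corresponding number for (o1)–(o4). Here one evaluation returns the values of $S,S_1,\dots,S_r,G,A,P_C$ at a point, and the output must satisfy
$$\|x-Ux\|\le\varepsilon\quad\text{for all }U\in\{S,S_1,\dots,S_r,G,P_C(I-\tfrac1{2L}A)\}. \tag{2}$$
Taking all data except $S$ trivial shows that $Q_\theta\le Q^*_\theta$.

**Lemma 2.1** ([2, Section 2.5]). *In a complete, locally compact length space with finite distances, any two points are joined by a shortest path.*

**Lemma 2.2** ([7]). *Let $K$ be compact and convex, and let $D_z\subset K$ $(z\in K)$ be closed. If $\mathrm{conv}\,Z\subset\bigcup_{z\in Z}D_z$ for every finite $Z\subset K$, then $\bigcap_{z\in K}D_z\neq\emptyset$.*

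**Lemma 2.3** ([11]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

## 3. Main Results

We call $F:\mathbb R^d\to\mathbb R^d$ *$\alpha$-almost monotone* if
$$\langle Fx-Fy,x-y\rangle\ge-\alpha(\|Fx\|+\|Fy\|)\|x-y\|,\qquad\forall x,y. \tag{3}$$

**Lemma 3.1.** *Suppose $\sum_k\sqrt{\theta_{2^k}}<\infty$, and let $\alpha>0$. There is $n=n(\theta,\alpha)$ with $\theta_n\le1$ such that $I-S^n$ is $\alpha$-almost monotone for every $S$ satisfying (1).*

*Proof.* Choose $k_0$ so large that
$$\zeta:=4^{-k_0}+\sum_{k\ge k_0}\big(8\theta_{2^k}+2^{2-k}\big)^{1/2}\le\tfrac14\min\{\alpha,1\}.$$
Then choose $n$ with $\vartheta:=\theta_n\le4^{-k_0-1}\min\{\alpha,1\}$, and put $T=S^n$, $F=I-T$.

Let $\varrho$ be the length metric induced by $\sup_{t\ge0}\|T^tx-T^ty\|$. Then $T$ is $\varrho$-nonexpansive, and
$$\|x-y\|\le\varrho(x,y)\le(1+\vartheta)\|x-y\|,\qquad\varrho(T^tx,T^ty)\le(1+\theta_t)\|x-y\|\quad(t\ge1). \tag{4}$$
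The last inequality follows by measuring the image of the segment $[x,y]$ under $T^t$.

Fix $x\ne y$ and put $\rho=\|Fx\|+\|Fy\|$, $R=\|x-y\|$, $\ell=4^{k_0}\rho$. We may assume $\rho>0$. If $R\le4\ell$, then $\langle Fx-Fy,x-y\rangle\ge-\vartheta R^2\ge-\alpha\rho R$. So let $R>4\ell$. Put $x'=Tx$, $y'=Ty$, $e=(x-y)/R$. Let $g:[0,D]\to\mathbb R^d$ be a unit-speed $\varrho$-shortest path from $x'$ to $y'$. Note that $D\ge R-\rho>3\ell$.

**Step 1.** We show that $g$ turns little. Since $\varrho(x',T^tx')+\varrho(y',T^ty')\le2t\rho$, passing through the point $T^tg(\sigma)$ and using (4) gives
$$D\le2t\rho+(1+\theta_t)\|x'-g(\sigma)\|+(D-\sigma).$$
Hence
$$\sigma-\theta_t\sigma-2t\rho\le\|x'-g(\sigma)\|\le\sigma. \tag{5}$$

Let $e(\sigma)$ be the unit vector in the direction $x'-g(\sigma)$. Take $k\ge k_0$ and $\sigma=4^k\rho\le\sigma'\le\min\{4\sigma,D\}$. By (5) at $\sigma'$ with $t=2^k$,
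$$\langle x'-g(\sigma),e(\sigma')\rangle\ge\|x'-g(\sigma')\|-(\sigma'-\sigma)\ge\sigma(1-4\theta_{2^k}-2^{1-k})>0.$$
Therefore $\|e(\sigma)-e(\sigma')\|^2\le8\theta_{2^k}+2^{2-k}$. Also $\|e(D)-e\|\le2\rho/R\le4^{-k_0}$. Summing over $k$ gives $\|e(\ell)-e\|\le\zeta$. By symmetry, the unit vector in the direction $y'-g(D-\ell)$ is within $\zeta$ of $-e$.

**Step 2.** We show (3). Put $p=g(\ell)$ and $q=g(D-\ell)$. From $D\le\varrho(x,y)\le\varrho(x,p)+D-2\ell+\varrho(q,y)$ and (4) we get
$$\|x-p\|+\|y-q\|\ge2\ell-2\vartheta\ell.$$
Since $x-p=(x'-p)+Fx$ and $\ell/2\le\|x'-p\|\le\ell$, Step 1 gives
$$\|x-p\|\le\ell+\langle Fx,e\rangle+\zeta\|Fx\|+\|Fx\|^2/\ell.$$
The same estimate holds for $\|y-q\|$, with $Fy$ and $-e$. Adding them,
$$\langle Fx-Fy,e\rangle\ge-(\zeta+4^{-k_0}+2\cdot4^{k_0}\vartheta)\rho\ge-\alpha\rho.\qquad\square$$

The next lemma removes the term $\|Fy\|$ from (3) at one point of any given compact convex set.

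**Lemma 3.2.** *Let $0<\beta<1$, $q=\beta/(2d)$ and $\alpha=\beta q^d/(5(d+1))$. If $F$ is $\alpha$-almost monotone and $K\neq\emptyset$ is compact and convex, then some $y\in K$ satisfies*
$$\langle Fz,z-y\rangle\ge-\beta\|Fz\|\|z-y\|,\qquad\forall z\in K. \tag{6}$$

*Proof.* Suppose not. By Lemma 2.2 and Carathéodory's theorem, there are at most $d+1$ points $z_i$ and a point $y$ in their convex hull at which (6) fails for every $z_i$. Put $\rho_i=\|z_i-y\|>0$ and $e_i=(z_i-y)/\rho_i$. Then $\langle Fz_i,e_i\rangle<-\beta\|Fz_i\|$. After reordering, $\sum\nu_ie_i=0$ with $\nu_1\ge\nu_2\ge\dots\ge0$ and $\sum\nu_i=1$.

Append a zero to this list, and let $k$ be the first index with $\nu_{k+1}\le q\nu_k$. Then $\nu_k\ge q^d/(d+1)$, and $w=\sum_{i\le k}\nu_ie_i$ satisfies $\|w\|\le\beta\nu_k/2$. For $i\le k$ put $\lambda_i=\nu_i/\rho_i$, and let $\lambda=\sum_{i\le k}\lambda_i$ and $h=\max_{i\le k}\|Fz_i\|>0$. Then
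$$\frac1{2\lambda}\sum_{i,j\le k}\lambda_i\lambda_j\langle Fz_i-Fz_j,z_i-z_j\rangle=\sum_{i\le k}\nu_i\langle Fz_i,e_i\rangle-\Big\langle\sum_{i\le k}\frac{\lambda_i}\lambda Fz_i,w\Big\rangle\le-\frac{\beta\nu_kh}2.$$
By (3) and $\|z_i-z_j\|\le\rho_i+\rho_j$, the left side is at least $-2\alpha h$. This contradicts the choice of $\alpha$. $\square$

Put $\beta=(18d)^{-d-2}$ and $\kappa_m=(18d)^m\beta$. Write $F_i$ for the $i$th component of $F$. A point $z$ of a box $K=\prod_i[k_i^-,k_i^+]$ is *$\kappa$-stationary for $K$* if, for every $i$,
$$F_i(z)>\kappa\|Fz\|\Rightarrow z_i=k_i^-,\qquad F_i(z)<-\kappa\|Fz\|\Rightarrow z_i=k_i^+.$$

**Algorithm 3.3.** The input is a box $K\subset[-2,2]^d$ with $m$ nondegenerate sides. The whole computation, including all recursive calls, *halts* as soon as an evaluated point satisfies $\|Fz\|\le\varepsilon'$.

*Initialization.* If $m=0$, evaluate $F$ at the single point of $K$ and return that point. Otherwise let $c$ be the centre of $K$ and $R=2$.

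*Step 1.* If $R\le\beta\varepsilon'/(12\sqrt d)$, go to Step 4. Otherwise put $K'=\{z\in K:\|z-c\|_\infty\le2R\}$.

*Step 2.* For each nondegenerate side $i$, call the algorithm on $K'\cap\{z_i=c_i\}$ to obtain a point $z^i$. If $|F_i(z^i)|\le\frac23\kappa_m\|Fz^i\|$, return $z^i$.

*Step 3.* For each such $i$, replace $c_i$ by the point of $[k_i^-,k_i^+]$ nearest to $c_i-\frac R4\operatorname{sgn}F_i(z^i)$. Replace $R$ by $3R/4$ and go to Step 1.

*Step 4.* Evaluate $Fc$. Put $z_i=k_i^-$ if $F_i(c)>2\beta\|Fc\|$, put $z_i=k_i^+$ if $F_i(c)<-2\beta\|Fc\|$, and put $z_i=c_i$ otherwise. Evaluate $Fz$ and return $z$.

**Lemma 3.4.** *Let $F$ be $3$-Lipschitz and $\alpha$-almost monotone, with $\alpha$ as in Lemma 3.2, and let $F$ vanish at a point $p$ of the unit ball. For $0<\varepsilon'\le1/8$, Algorithm 3.3 started on $[-2,2]^d$ halts after $O_d(\log^d(1/\varepsilon'))$ evaluations.*

*Proof.* Each call has $O_d(\log(1/\varepsilon'))$ rounds, with at most $d$ recursive calls per round. This gives the count. We show by induction on $m$ that a call which does not halt returns a $\kappa_m$-stationary point. The case $m=0$ is trivial.

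Let $y\in K$ satisfy (6). We maintain $\|y-c\|_\infty\le R$, which holds initially and gives $y\in K'$. Put $z=z^i$, $\kappa=\kappa_{m-1}$, $h=\|Fz\|$ and $t_l=F_l(z)(z_l-y_l)$. Stationarity of $z$ on the slice gives $t_l\le3\kappa hR$ for $l\ne i$. By (6), $\sum_lt_l\ge-3\sqrt d\,\kappa hR$. Hence $t_i\ge-6d\kappa hR$.

If the test in Step 2 fails, then $|F_i(z)|>12d\kappa h$, so $(c_i-y_i)\operatorname{sgn}F_i(z)\ge-R/2$. Thus Step 3 preserves $\|y-c\|_\infty\le R$.

If the test succeeds, then $t_i\le12d\kappa hR$, and so $t_l\ge-\kappa_mhR$ for all $l\neq i$. When $|F_l(z)|>\kappa_mh$, the coordinate $z_l$ is at the corresponding end of the side of $K'$. If this were not an end of the side of $K$, we would have $t_l\le-|F_l(z)|R<-\kappa_mhR$. Hence $z$ is $\kappa_m$-stationary for $K$.

Now consider Step 4. Letting points tend to $y$ along coordinate directions in (6) shows that $y$ is $\beta$-stationary. As the computation has not halted, $\|Fw-Fc\|\le\beta\|Fc\|/4$ whenever $\|w-c\|_\infty\le R$. Consequently $|F_i(c)|>2\beta\|Fc\|$ forces $y_i=z_i$, and so $\|z-c\|_\infty\le R$. In these coordinates $F_i(z)$ has the sign of $F_i(c)$. In the others, $|F_i(z)|\le\frac94\beta\|Fc\|\le3\beta\|Fz\|$. Thus $z$ is $\kappa_m$-stationary, and the induction is complete.

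Finally, suppose the outermost call returns $z$, and put $h=\|Fz\|>0$. Some component has $|F_l(z)|\ge h/\sqrt d>\kappa_dh$, so $z_l=-2\operatorname{sgn}F_l(z)$. By stationarity and (3),
$$-3\sqrt d\,\kappa_dh\le\langle Fz,z-p\rangle\le-h/\sqrt d+3d\kappa_dh.$$
This is impossible for $\kappa_d=(18d)^{-2}$. $\square$

We turn to lower bounds. Fix positive integers $J,m,k$ and an integer $M\ge\max\{16,8mJ\}$. Let $|\cdot|$ denote the ordinary Euclidean norm, and put
$$Y=\{(y^1,\dots,y^m)\in(\mathbb R^k)^m:|y^i|\le2\ \text{for all }i\}.$$
A *tower of height $J$* is a family of mappings $T_j:Y^J\to\frac12Y$, $1\le j\le J$, with
$$|T_j\xi-T_j\xi'|\le\Big(1-\frac1M\Big)|\xi_j-\xi_j'|+M^2\sum_{l>j}|\xi_l-\xi_l'|. \tag{7}$$
Put $a_j(\xi)=\xi_j-T_j\xi$. The *report* at $\xi$ is the list $a_1(\xi),\dots,a_l(\xi)$, ending at the first index with $|a_l(\xi)|\ge1/M$. It exists only if there is such an index. Thus an equation is seen only where all lower equations are nearly solved.

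An *adversary of length $N$* is a rule that answers any $N$ successively chosen points with lists, in such a way that afterwards some tower has exactly these lists as its reports.

**Lemma 3.5.** *Suppose there is an adversary of length $N\le M^J$. Put $P=M^{8J}$ and $n_0=P^9$. If $d\ge Jmk$ and $0<\eta\le\min\{1,\theta_{n_0}\}$, then*
$$Q_\theta(d,\varepsilon)\ge N\qquad\text{for all }\varepsilon\le(\eta^2P^{-30})^{16^J}.$$

*Proof.* Put
$$\delta_1=\eta^2P^{-30},\qquad\delta_j=\delta_{j-1}^{16},\qquad\ell_j=\delta_j^{1/4},\qquad\omega_j=M^{8j}.$$
Give $X=Y^J$ the Hilbert norm $\|u\|^2=\sum_j\omega_j|u_j|^2/\delta_j$. In this norm $X$ lies in the ball of radius $(MP/\delta_J)^{1/2}$. Dividing by this radius, we identify $X$ with a convex subset of the unit ball of $\mathbb R^d$.

We shall construct $S:X\to X$ and extend it as $S\circ P_X$. The extension has a fixed point by Brouwer's theorem, and its powers are $S^nP_X$. Its residual at $x$ is at least the residual of $S$ at $P_Xx$. So we may assume that all evaluation points and the output lie in $X$.

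**Step 1.** We define $S$. Let $\chi(s)=e^{1-1/s}$ on $(0,1]$ and $\chi(0)=0$. For a tower, put $s_1=0$ and
$$s_j=\big[2M\max_{i<j}|a_i|-1\big]_0^1\quad(j\ge2),\qquad w_j=\chi(s_j).$$
The report at $\xi$ determines the vector
$$\big(\xi_j-\delta_j(1-w_j(\xi))a_j(\xi)\big)_{j\le J}, \tag{8}$$
since $w_j(\xi)=1$ beyond the last reported index.

Take a method with fewer than $N$ evaluations. Answer it by (8), using the adversary, and submit its output as one more point. Let $\mathcal Q$ be the set of submitted points, so that $\#\mathcal Q\le P$, and fix a tower consistent with the reports. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^{mk}$, write $\xi_{<j}=(\xi_1,\dots,\xi_{j-1})$, and define
$$h_j(\xi)=P^{-4}\sum_{q\in\mathcal Q}\Pi\Big(\frac{\xi_j-q_j}{2\ell_j}\Big),\qquad\varphi_j(\xi)=\max_{q\in\mathcal Q}\Big[1-\frac{|\xi_j-q_j|}{\ell_j}-\frac{|\xi_{<j}-q_{<j}|}{\sqrt{\ell_j}}\Big]_0^1,$$
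$$E_j=w_j\varphi_j(a_j+h_j),\qquad W_j=a_j+w_jh_j-E_j,\qquad(S\xi)_j=\xi_j-\delta_jW_j(\xi).$$
The term $E_j$ hides information near $\mathcal Q$. The term $w_jh_j$ supplies extra contraction to pay for this.

We have $|h_j|\le P^{-3}$ and $W_j=c(a_j+c'h_j)$ with $c,c'\in[0,1]$ depending on the point. Since $T_j-c'h_j\in Y$, it follows that $S(X)\subset X$. Moreover $|W_j|\le M$.

On $\mathcal Q$ we have $\varphi_j=1$, so $S$ agrees there with (8). For $q\in\mathcal Q$, let $i$ be the least index with $|a_i(q)|>1/(2M)$. Then $w_i(q)=0$, so $\|q-Sq\|\ge\sqrt{\delta_J}/(2M)$. After rescaling, this exceeds $\delta_J/P\ge\delta_1^{16^J}$. Thus the method fails on $S$. It remains to verify (1).

**Step 2.** We show that $S^n$ is $(1+\eta)$-Lipschitz for $n\le n_0$. For two points $\xi,\xi'$, write $u=\xi-\xi'$, $u^+=S\xi-S\xi'$ and $\Delta f=f(\xi)-f(\xi')$. With respect to $|\cdot|$, the functions $a_j,s_j,w_j,h_j$ have Lipschitz constants at most $M^3,2M^4,M^5,1/\ell_j$, respectively. Also $|a_j+h_j|\le M$. Hence
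$$|\Delta E_j|\le2M^6|u|+2Mw_j(\xi)\Big(\frac{|u_j|}{\ell_j}+\frac{|u|}{\sqrt{\ell_j}}\Big),\qquad|\Delta W_j|\le\frac P{\ell_j}|u|. \tag{9}$$
It follows that
$$\|u^+-u\|^2=\sum_j\omega_j\delta_j|\Delta W_j|^2\le P^4\sqrt{\delta_1}\,|u|^2\le P^{-11}|u|^2. \tag{10}$$
Since $|u|^2\le\delta_1\|u\|^2$, the first inequality in (10) shows that $S$ is $(1+\eta P^{-13})$-Lipschitz. The claim follows.

**Step 3.** We localize. It suffices to prove that $S^n$ is nonexpansive for $n_0\le n<2n_0$, because every larger exponent is a sum of these. By subdividing segments, we need only consider two initial points whose orbits stay within $\delta_J$ of each other, in $|\cdot|$, up to time $n$.

Let $\mathcal W$ be the union of these two finite orbits. Its $j$th coordinates have diameter at most $P^{10}\delta_j\le\ell_j$. The oscillations of $a_j$ and $s_j$ on $\mathcal W$ are at most $P^{11}\delta_1\le P^{-4}\sqrt{\delta_1}$.

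Put $\gamma_j=\max_{\mathcal W}w_j/\ell_j$ if this number is at least $1$ and $\varphi_j\not\equiv0$ on $\mathcal W$. Put $\gamma_j=0$ otherwise. Define
$$\mathcal E(u)=\sum_j(1+\gamma_j)|u_j|^2.$$
We claim that, for $\xi,\xi'\in\mathcal W$,
$$\sum_j\omega_j\langle\Delta(a_j+w_jh_j),u_j\rangle\ge P^{-4}\mathcal E(u),\qquad\sum_j\omega_j|\langle\Delta E_j,u_j\rangle|\le P^3\mathcal E(u). \tag{11}$$

For the second inequality, either $E_j\equiv0$ on $\mathcal W$ or $w_j/\ell_j\le1+\gamma_j$ there. In both cases (9) gives $|\langle\Delta E_j,u_j\rangle|\le P\mathcal E(u)$.

For the first, put $v_j=\sqrt{\omega_j}|u_j|$. By (7),
$$\sum_j\omega_j\langle\Delta a_j,u_j\rangle\ge\frac1M\sum_jv_j^2-\frac1{M^2}\sum_{j<l}v_jv_l\ge\frac1{2M}\sum_jv_j^2\ge2|u|^2.$$
Next, $\Delta(w_jh_j)=w_j(\xi)\Delta h_j+(\Delta w_j)h_j(\xi')$. The second terms contribute at least $-JPM^5P^{-3}|u|^2\ge-|u|^2$ to (11). The first terms contribute nonnegative amounts, because $\Pi$ is monotone.

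If $\gamma_j>0$, more is true. Since $\max_{\mathcal W}w_j\ge\delta_J$, we have
$$1/\max\nolimits_{\mathcal W}s_j\le1+\log(1/\delta_J)\le\delta_1^{-1/4}.$$
So $1/s_j$ oscillates by at most $2P^{-4}$ on $\mathcal W$, and $w_j\ge\gamma_j\ell_j/2$ throughout $\mathcal W$. Also, all $j$th coordinates of $\mathcal W$ lie within $2\ell_j$ of a single $q_j$, where the corresponding summand of $h_j$ is affine. Thus
$$w_j(\xi)\langle\Delta h_j,u_j\rangle\ge\gamma_j|u_j|^2/(4P^4).$$
As $\omega_j\ge4$, this proves (11).

**Step 4.** We show that on each orbit all $E_j$ vanish, except at $P$ times at most. This is clear if every $w_j$ vanishes on $\mathcal W$. Otherwise let $i$ be the least index for which $|a_i|>1/(2M)$ somewhere on $\mathcal W$. For $j\le i$ we have $w_j=0$ on $\mathcal W$, and in particular $W_i=a_i$ there.

Since $a_i$ oscillates by less than $1/(4M)$, each step advances $\xi_i$ in one fixed direction by at least $\delta_i/(4M)>2\delta_i^2$. On the other hand, $E_j(\xi)\ne0$ requires $j>i$ and
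$$|\xi_i-q_i|<\sqrt{\ell_j}=\delta_{j-1}^2\le\delta_i^2\quad\text{for some }q\in\mathcal Q.$$
This happens at most once for each $q$.

**Step 5.** We sum along the orbits. Let $u(t)$ be their difference at time $t$, and put $\mathcal E_t=\mathcal E(u(t))$. By (9) and $\gamma_j\le1/\ell_j$,
$$\mathcal E(u^+-u)\le2JP^2\delta_1|u|^2\le P^{-26}\mathcal E(u).$$
Hence $\mathcal E_0/2\le\mathcal E_t\le2\mathcal E_0$ for $t\le n$. Now
$$\|u^+\|^2-\|u\|^2=-2\sum_j\omega_j\langle\Delta W_j,u_j\rangle+\|u^+-u\|^2.$$
By (10), (11) and Step 4, this is at most $-P^{-4}\mathcal E_t$, apart from an extra term $2P^3\mathcal E_t$ at no more than $2P$ times. Therefore
$$\|u(n)\|^2-\|u(0)\|^2\le\big(-\tfrac12P^5+8P^4\big)\mathcal E_0\le0.$$
So $S^n$ is nonexpansive for all $n\ge n_0$. For $n\le n_0$, Step 2 and $\eta\le\theta_n$ give (1). $\square$

We need two adversaries, one for fixed dimension and one for growing dimension.

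**Lemma 3.6.** *Fix $d$, and take $J=d$, $m=k=1$ and $M=4^{bd}$. For all large integers $b$ there is an adversary of length $N=\lfloor(b/2^d)^d\rfloor$.*

*Proof.* Put $\tau=3^{-b}/12$ and $\rho_j=4^{-b(d-j)}$. For level $j$, take a grid of mesh $\rho_j$ on the cube $[-2,2]^{d-j}$ of the variables $\xi_{>j}=(\xi_{j+1},\dots,\xi_d)$. At level $d$ the grid is a single vertex. Given values in $[0,1]$ at the vertices, let $c_j(\xi_{>j})$ be their multilinear interpolant, and set
$$T_j\xi=\Big[(1-\tfrac\tau4)\xi_j-[\xi_j-c_j(\xi_{>j})]_{-\tau}^{\tau}\Big]_{-1}^1.$$
For large $b$ this is a tower. If $|\xi_j-c_j|\ge\tau$, then $a_j(\xi)$ is determined by $\xi_j$ and the sign of $\xi_j-c_j$, and $|a_j(\xi)|\ge3\tau/4\ge1/M$.

The adversary keeps an interval of admissible values at each vertex, initially $[0,1]$. Given $\xi$, it examines the levels $j=1,2,\dots$ in turn. At level $j$ it chooses a grid cell containing $\xi_{>j}$ and applies the first rule that fits.

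(i) If the intervals force $\xi_j-c_j\ge\tau$, or force $\xi_j-c_j\le-\tau$, it stops.

(ii) If all corner intervals have length at least $3^{-b}$, it makes a *cut* and stops. That is, it compares $\xi_j$ with the interpolant of the midpoints. It keeps the lower third of every corner interval if $\xi_j$ is at least this value, and the upper third otherwise. This forces $|\xi_j-c_j|\ge2\tau$ with a known sign.

(iii) Otherwise it fixes an admissible value at every corner, which determines $a_j(\xi)$, and *passes* to level $j+1$.

If it stops, the report at $\xi$ exists and is determined. We must show that none of the first $N$ points passes level $d$.

Call a vertex *exhausted* once it has been cut $b+1$ times. An interval shorter than $3^{-b}$ belongs to an exhausted vertex, or to a vertex fixed in a cell that already contained such an interval. By induction on the number of points, every $\xi$ that passes level $j$ therefore has $\xi_{>j}$ within $N\rho_j$ of an exhausted vertex of that level, in the maximum norm.

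Two points that cause cuts at level $j+1$ cannot be this close to the same vertex. Otherwise their values of $\xi_{j+1}-c_{j+1}$ would differ by at most $2N\rho_jd/\rho_{j+1}\le\tau$ for all admissible choices, and rule (i) would apply to the later point.

Let $N_j$ count the cuts at level $j$. That level has at most $2^dN_j/(b+1)$ exhausted vertices, so $N_{j+1}\le2^dN_j/(b+1)$. Since $N_1\le N$, level $d$ has at most $(2^d/(b+1))^dN<1$ exhausted vertices. Hence no point passes it. $\square$

**Lemma 3.7.** *Let $b\ge2$, $m=b$, $M=8bJ$ and $k=\lceil8M^2\log(3b^J)\rceil$. There is an adversary of length $b^J$.*

*Proof.* Put $\tau=1/M$, $N_0=0$ and $N_j=b(N_{j-1}+1)$, so that $b^j\le N_j\le2b^j$ for $j\geq1$. Keeping $Y$ and $M$ fixed, we construct by induction an adversary of length $N_j$ for towers of height $j\le J$. Write $y=\xi_j$ for the top variable.

**Step 1.** We describe the towers. Take unit vectors $e_1,\dots,e_b\in\mathbb R^k$ and towers $T^{(1)},\dots,T^{(b)}$ of height $j-1$ (empty if $j=1$). Put $\sigma_0=1$ and $\sigma_i=\langle e_i,y^i\rangle$. The top mapping has blocks
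$$(T_j\xi)^i=(1-\tau)[\sigma_{i-1}-J\tau]_0^1\,e_i,\qquad1\le i\le b.$$
For $l<j$, let $T_l=T_l^{[b]}$, where $T_l^{[1]}=T_l^{(1)}$ and
$$T_l^{[i]}=(1-\pi_{il})T_l^{[i-1]}+\pi_{il}T_l^{(i)},\qquad\pi_{il}=[\sigma_{i-1}/\tau-l]_0^1.$$
As $\sigma_{i-1}$ grows, the lower levels switch to $T^{(i)}$ one after another, and $e_i$ appears last.

The mapping $T_j$ is a $(1-\tau)$-contraction. For fixed $y$, each $T_l$ is a convex combination of the $T_l^{(i)}$. Its Lipschitz constant in $y$ is at most $2bM\le M^2$. So (7) holds.

If $|a_j(\xi)|<\tau$, then $\sigma_i\ge[\sigma_{i-1}-J\tau]_0^1-2\tau$ for all $i$. This gives $\sigma_b\ge1-b(J+2)\tau\ge5/8$. Consequently
$$\sigma_b\le\tau\ \Longrightarrow\ |a_j(\xi)|\ge\tau. \tag{12}$$

**Step 2.** We describe the adversary. It works in $b$ phases of $N_{j-1}+1$ points each. In phase $i$ it submits the lower coordinates of the first $N_{j-1}$ points to a fresh adversary of height $j-1$.

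On receiving the last point of the phase, it fixes a tower $T^{(i)}$ consistent with that adversary. It also fixes $e_i$ so that $\sigma_i\le\tau$ at all points received so far. Such a vector exists: by Hoeffding's inequality, a random vector with entries $\pm k^{-1/2}$ fails with probability at most $2b^Je^{-k\tau^2/8}<1$.

Thus each point of phase $i$ will satisfy $\sigma_{i'}\le\tau$ for all $i'\ge i$. At such a point the later towers and vectors have weight zero, and (12) shows that a report exists. At the last point of the phase, all relevant data are already fixed.

At any other point, let the inner report end at level $l$. If $\pi_{il}=1$, then $\pi_{il'}=1$ for $l'\le l$, and the inner report is the required report. If $\pi_{il}<1$, then $\sigma_{i-1}<(l+1)\tau\le J\tau$. In that case $\pi_{il'}=0$ for $l'>l$, and $e_i$ has weight zero. All values $T_1\xi,\dots,T_j\xi$ are then determined by the inner report and the earlier phases. So the adversary can always answer. $\square$

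**Theorem 3.8.** *Fix $d\ge1$ and a nonincreasing null sequence $\theta$. There are constants $c_1,c_2>0$, depending only on $d$ and $\theta$, such that the following hold for all sufficiently small $\varepsilon$.*

(a) *If $\theta_n=O(n^{-s})$ for some $s>0$, then $Q_\theta(d,\varepsilon)\le c_2\log^d(1/\varepsilon)$.*

(b) *If $\theta_n\ge n^{-s'}$ for some $s'>0$ and all large $n$, then $Q^*_\theta(d,\varepsilon)\ge Q_\theta(d,\varepsilon)\ge c_1\log^d(1/\varepsilon)$.*

*Proof.* (a) Implied constants depend only on $d$ and $\theta$. Choose $\alpha$ as in Lemma 3.4 and $n$ as in Lemma 3.1. Applied to $F=I-S^n$, Algorithm 3.3 finds $z\in[-2,2]^d$ with $\|z-S^nz\|\le\varepsilon'$, using $O(\log^d(1/\varepsilon'))$ evaluations of $S$.

The point $z$ may be nearly periodic without being nearly fixed, so we average its orbit. Put
$$z_i=S^iz\quad(0\le i<n),\qquad\bar z=\frac1n\sum_iz_i,\qquad V^2=\frac1n\sum_i\|z_i-\bar z\|^2.$$
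Comparison with a fixed point gives $V=O(1)$. For $t\ge1$, (1) gives $\|S^tz_i-z_{(i+t)\bmod n}\|\le(1+\theta_1)t\varepsilon'$. Hence
$$\big(V^2+\|\bar z-S^t\bar z\|^2\big)^{1/2}=\Big(\frac1n\sum_i\|z_{(i+t)\bmod n}-S^t\bar z\|^2\Big)^{1/2}\le(1+\theta_t)V+(1+\theta_1)t\varepsilon'.$$
When $t\varepsilon'\le2$, this yields $\|\bar z-S^t\bar z\|^2=O(\theta_t+t\varepsilon')$.

Choose $t=\lceil\varepsilon^{-3/s}\rceil$ and $\varepsilon'=\varepsilon^3/t$. Apply the estimate to $t$ and $t+1$, and use
$$\|x-Sx\|\le\|x-S^{t+1}x\|+(1+\theta_1)\|x-S^tx\|. \tag{13}$$
We obtain $\|\bar z-S\bar z\|=O(\varepsilon^{3/2})$, which is at most $\varepsilon$ for small $\varepsilon$. The power $S^t$ occurs only in the analysis, and $\log(1/\varepsilon')=O(\log(1/\varepsilon))$.

(b) Apply Lemma 3.5 to the adversary of Lemma 3.6, with $\eta=n_0^{-s'}$. The accuracy threshold in Lemma 3.5 is then $e^{-cb}$, where $c$ depends only on $d$ and $s'$. Take $b=\lfloor c^{-1}\log(1/\varepsilon)\rfloor$. $\square$

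**Theorem 3.9.** *For a nonincreasing null sequence $\theta$, the following are equivalent.*

(a) *There is $K$ such that $Q_\theta(d,\varepsilon)\le(d\log(1/\varepsilon))^K$ for all $d\ge1$ and $\varepsilon\le1/8$.*

(b) *There is $K$ such that $Q^*_\theta(d,\varepsilon)\le(d\log(1/\varepsilon))^K$ for all $d\ge1$ and $\varepsilon\le1/8$.*

(c) *There is $\gamma>0$ such that $\theta_n\le\exp(-n^\gamma)$ for all large $n$.*

*Proof.* Since $Q_\theta\le Q_\theta^*$, (b) implies (a).

**Step 1.** We show that (a) implies (c). We may assume that $K$ is a positive integer and that all $\theta_n>0$. Put $J=6K$ and use the adversary of Lemma 3.7. For large $b$ we have $Jmk\le b^4$.

Apply Lemma 3.5 with $d=b^4$, $n_0=(8bJ)^{72J}$ and $\eta=\theta_{n_0}$. At the threshold accuracy of that lemma, $\log(1/\varepsilon)\le c_J\log(b/\eta)$, where $c_J$ depends only on $J$. So (a) gives
$$b^{6K}\le\big(c_Jb^4\log(b/\eta)\big)^K.$$
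Hence $\theta_{(8bJ)^{72J}}\le e^{-b}$ for all large $b$. Since $\theta$ is nonincreasing, (c) holds for every $\gamma<1/(72J)$.

**Step 2.** We show that (c) implies (b). Put $\Lambda=2+\theta_1$ and $\rho=\varepsilon/(4\Lambda)$. Let $n$ be the least index with $\theta_n\le\varepsilon^2/(56\Lambda^2)$. Fix $p\in\Omega$ with $\|p\|\le1$. Suppose that $\|x\|\le2$ and that $x$ violates (2). With $O(n)$ evaluations we find $g\ne0$ such that
$$\langle g,x-p\rangle\ge\rho\|g\|. \tag{14}$$

If the violated mapping $U$ is $G$ or some $S_l$, take $g=x-Ux$. Nonexpansiveness gives $\langle g,x-p\rangle\ge\frac12\|g\|^2$.

If it is $S$, then by (13) one of $x-S^nx$ and $x-S^{n+1}x$ has norm greater than $\varepsilon/\Lambda$. Call it $g$. By (1) and $\|x-p\|\le3$,
$$\langle g,x-p\rangle\ge\tfrac12\|g\|^2-14\theta_n\ge\tfrac14\|g\|^2.$$

In the remaining case put $y=P_C(x-Ax/(2L))$ and $g=x-y-(Ax-Ay)/(2L)$. The projection inequality and pseudomonotonicity give $\langle g,y-p\rangle\ge0$. Moreover $\langle g,x-y\rangle\ge\frac12\|x-y\|^2$ and $\|g\|\le\frac32\|x-y\|$. So (14) holds in all three cases.

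Start with the ball of radius $2$. Test the centroid $x$ of the current body, and output it if it satisfies (2). Otherwise intersect the body with $\{z:\langle g,z-x\rangle\le0\}$. By (14), the ball of radius $\rho$ about $p$ is never cut. By Lemma 2.3, the process ends after $O(d\log(2/\rho))$ rounds. Thus
$$Q^*_\theta(d,\varepsilon)=O\big(nd\log(1/\varepsilon)\big), \tag{15}$$
with a constant depending only on $\theta_1$. Under (c) we have $n=O(\log^{1/\gamma}(1/\varepsilon))$, which proves (b). $\square$

## 4. Examples

The example in [4, Section 4] uses $\theta_n=(3/4)^n$ and $\beta_n=1/(3(n+1))$. For this sequence $\theta$, (15) shows that every problem satisfying (o1)–(o4) can be solved in the sense of (2) with $O(d\log^2(1/\varepsilon))$ evaluations.

Now take $\theta_n=n^{-2}$. This sequence is summable and still satisfies $\theta_n/\beta_n\to0$. By Theorem 3.8, the best residual $\|x-Sx\|$ that a deterministic method can guarantee with $N$ evaluations in a fixed dimension $d$ is
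$$\exp\big(-\Theta(N^{1/d})\big).$$
This decays faster than every power of $N$. For $d\ge2$ it is nevertheless slower than the linear rate available for nonexpansive mappings. No choice of inertial terms, adaptive step sizes or other deterministic devices improves the exponent $1/d$.

The sequence $\theta_n=\exp(-\log^2n)$ decays faster than every power of $n$. By Theorem 3.9, it still admits no bound polynomial in $d$ and $\log(1/\varepsilon)$, whereas $\theta_n=\exp(-\sqrt n)$ does.

All the lower bounds apply also to the hierarchical problem of [4], whenever the output is required to have $S$-residual at most $\varepsilon$. The upper bounds concern the constraints only, and Theorem 3.8(a) concerns the constraint $x=Sx$ alone. We do not treat randomized methods.
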